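# THE COMPLEXITY OF STOCHASTIC QUASIGRADIENT METHODS FOR FUNCTIONS WITH AN UNKNOWN RAVINE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a convex, $L$-Lipschitz, possibly nonsmooth function on $\mathbb R^n$ whose $\varepsilon$-level set lies within distance $r$ of an *unknown* $k$-dimensional affine subspace. A minimizer is within distance $R$ of the starting point, and the quasigradients have sub-Gaussian noise of size $\sigma$ in each direction. A variable metric algorithm is given that finds an $\varepsilon$-optimal point with $k(\sigma^2R^2+n\sigma^2r^2+L^2r^2)/\varepsilon^2$ quasigradients, up to logarithmic factors. For Gaussian noise this is optimal up to logarithms when $L^2\le n\sigma^2$, $k\le n/4$ and $C\varepsilon/L\le r\le R/\min\{k,\sqrt n\}$. For exact oracles and deterministic algorithms, the complexity is determined up to logarithms for all $8\varepsilon/L\le r\le R$.

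## 1. Introduction

Variable metric methods were designed for *ravine* functions, which change slowly along a few unknown directions and grow quickly across them [10,17]. Uryas'ev [19] brought such methods to nonsmooth stochastic optimization. He adjusted the matrix by products of quasigradients and proved almost sure convergence, but gave no rate. This paper asks how many quasigradients a ravine function actually requires.

For general convex functions the answer is known. Up to logarithms and with the notation of the abstract, it is $\min\{L^2R^2/\varepsilon^2,n\}+n\sigma^2R^2/\varepsilon^2$ [13,15]. This bound does not see the ravine. Other approaches use different structure:

- Adaptive preconditioning exploits the geometry of the gradients or of a known feasible set [4,6].
- Stochastic online scaling is analysed for smooth functions, with relative noise or variance reduction [20].
- Conjugate gradients absorb a few outlying eigenvalues of a quadratic [2].
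- Nested methods exploit a low-dimensional block of variables when that block is given [11].
- Averaging adapts to an unknown Hessian or active manifold asymptotically, under local regularity assumptions [5,7,16].

We are not aware of a finite-sample bound that adapts to an unknown ravine of a general convex function.

Theorem 1 gives such a bound. If the floor of the ravine has dimension $k$ and its width is $r$, then

$$N=\tilde O\Big(\frac{k\,(\sigma^2R^2+n\sigma^2r^2+L^2r^2)}{\varepsilon^2}\Big) \tag{1}$$

quasigradients suffice, where $\tilde O$ hides logarithmic factors. Thus $n$ and $L$ multiply only the width. The algorithm needs the numbers $k,r,R,L,\sigma$, but no information on the position of the ravine. Only oracle calls are counted; the algorithm also computes centres of gravity in dimension $\tilde O(k)$.

Theorems 2 and 3 show that each of the three terms in (1) is necessary in an appropriate range.

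- With an exact oracle and $r\ge8\varepsilon/L$, the complexity of deterministic algorithms is $\min\{kL^2r^2/\varepsilon^2,\ L^2R^2/\varepsilon^2,\ n\}$, up to logarithms.
- With Gaussian noise, $k\le n/4$ and $r\ge C\varepsilon/L$, every algorithm needs $\sigma^2(kR^2+nr^2\min\{k,R/r\})/\varepsilon^2$ calls, up to logarithms. This matches (1) if $L^2\le n\sigma^2$ and $r\le R/\min\{k,\sqrt n\}$.

If the floor were known and $L\le\sigma$, the projected quasigradient method with two block stepsizes would need $O(\sigma^2(kR^2+nr^2)/\varepsilon^2)$ calls. So, in the range where the bounds match, learning the metric multiplies the cross-section term $nr^2$ by $k$ and leaves the floor term unchanged. In particular, it costs only logarithms when $r\le R/\sqrt n$. For $r>R/\min\{k,\sqrt n\}$ the stochastic bounds do not match in general, and we leave this range open.

## 2. Basic idea of the algorithm

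We consider the problem

$$f(x)\to\min_{x\in\mathbb R^n},$$

where $f$ is convex and $L$-Lipschitz and has a minimizer $x^*$ with $\|x^*\|\le R$. Put $f^*=f(x^*)$. At a requested point $x$ the oracle returns a vector $\xi$ such that, conditionally on the past,

$$\mathbb E\xi=g\in\partial f(x),\qquad \mathbb E\exp\langle\xi-g,u\rangle\le\exp(\sigma^2\|u\|^2/2)\quad\text{for all }u. \tag{2}$$

We say that $f$ has a *$(k,r)$-ravine at level $\varepsilon$* if there is a linear subspace $F$ of dimension at most $k$ such that

$$f(x)\le f^*+\varepsilon\ \Longrightarrow\ \operatorname{dist}(x-x^*,F)\le r. \tag{3}$$

Throughout, $1\le k<n$ and $\varepsilon/L\le r\le R$. The lower bound on $r$ is forced by the Lipschitz condition. By convexity, (3) implies

$$\operatorname{dist}(x-x^*,F)\le r\max\{1,(f(x)-f^*)/\varepsilon\}\quad\text{for all }x. \tag{4}$$

Suppose that we have found a subspace $V$ of slow directions. Let $\Pi$ be the projector onto $V^\perp$. We explore the cross-section through a point $b$ by the process

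$$y^{t+1}=(1+\kappa)(y^t-H\xi^t),\qquad H=\eta\Pi,\qquad y^0=0, \tag{5}$$

where $\xi^t$ is a quasigradient at $b+y^t$. The factor $1+\kappa$ pushes the point outward. There are two possible outcomes.

If $y^t$ becomes much longer than the width of the ravine, it has done so without a large increase of $f$. Its direction $q$ is then close to $F$. We add $q$ to $V$, which changes the metric by a multiple of $qq^{\mathrm T}$. This matrix is a combination of products of projected quasigradients, as in [19]. Since the directions found are orthogonal, this can happen only about $k$ times.

If $y^t$ stays bounded despite the expansion, then the walls of the ravine have cancelled the accumulated noise. The sum $\sum(1+\kappa)^{-t}\xi^t$ has an exponentially small component orthogonal to $V$. It therefore gives a cutting plane in the low-dimensional space $V$, and $\tilde O(k)$ such planes suffice.

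The alternative between progress and a new long direction is related to the rescaled perceptron of Dunagan and Vempala [8]. The cancellation by geometrically decreasing weights is related to recursive regularization [1]. The outer process is the method of centres of gravity [15].

## 3. Formal description of the algorithm

First replace $f$ by $f+L\max\{\|x\|-R,0\}$. This preserves $x^*$, $f^*$, (2) and (3), and an $\varepsilon$-optimal point of the new function is $\varepsilon$-optimal for the old one. The new function is $2L$-Lipschitz and satisfies

$$f(x)-f^*\le\Delta,\quad\Delta\ge\varepsilon\ \Longrightarrow\ \|x-x^*\|\le2R+\Delta/L\le3R\Delta/\varepsilon. \tag{6}$$

Let $\alpha\in(0,1)$ be the allowed probability of failure, and let $C_0,C_1$ be large absolute constants. Put

$$G^2=L^2+n\sigma^2,\qquad\Lambda=C_0\ln\frac{2nGR}{\alpha\varepsilon},\qquad B=G\sqrt{8\Lambda},$$

$$\kappa=\frac{\varepsilon^2}{C_1\Lambda(\sigma^2R^2+G^2r^2)},\qquad T=\lceil\Lambda/\kappa\rceil,\qquad d_0=\lceil3k+6\Lambda\rceil,\qquad M=\lceil d_0(1+\Lambda)\rceil .$$

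ALGORITHM 1 (input: a subspace $V$, a point $b$, a level $\Delta$)

**Step 1** Set $\eta=\Delta/(100B^2)$ and $\rho=80r\Delta/\varepsilon$.

**Step 2** Perform (5) for $t=0,\dots,T-1$, stopping at the first index $\tau$ with $\|y^\tau\|>\rho$.

**Step 3** If such a $\tau$ occurs, let $I$ be the longest interval of indices ending at $\tau-1$ on which $\|y^t\|>\rho/2$. Return $q=y^t/\|y^t\|$, with $t$ uniformly distributed on $I$.

**Step 4** Otherwise put $w_t=(1+\kappa)^{-t}$ and $W=\sum_{t<T}w_t$, and return

$$\bar x=b+W^{-1}\sum_{t<T}w_ty^t,\qquad p=W^{-1}\sum_{t<T}w_t(\mathrm I-\Pi)\xi^t .$$

We also need to compare two points $a$ and $\bar x$. Draw $z$ uniformly from $[-\Lambda,\Lambda]$, put $t=1/(1+e^{-z})$, and obtain a quasigradient $\xi$ at $a+t(\bar x-a)$. Let $\widehat d(\bar x,a)$ be the average of $\lceil\Lambda T\rceil$ repetitions of

$$2\Lambda\,t(1-t)\langle\xi,\bar x-a\rangle. \tag{7}$$

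ALGORITHM 2

**Step 1** Set $a=0$ and $\Gamma=LR$.

**Step 2** If $\Gamma\le\varepsilon$, return $a$. Otherwise begin an *epoch* with $V=Y=\{0\}$.

**Step 3** If this step has already been executed $M$ times in the epoch, go to step 7. Otherwise let $v$ be the centre of gravity of $Y\subset V$. Set $b=v$, and let $\Delta$ be the least number $2^j\Gamma$, $j=0,1,\dots$, that is at least $7LR$.

**Step 4** Run algorithm 1. If it returns $q$, set $V'=V+\operatorname{span}q$ and replace $Y$ by the set of $u\in V'$ with $\|u\|\le2R$ whose projection onto $V$ lies in $Y$. Then set $V=V'$ and go to step 3.

**Step 5** If $\widehat d(\bar x,a)+\Gamma>0.45\Delta$, replace $Y$ by $\{u\in Y:\langle p,u-v\rangle\le0\}$ and go to step 3.

**Step 6** Set $b=\bar x$ and halve $\Delta$. If $\Delta\ge\Gamma$, go to step 4. Otherwise set $a=b$.

**Step 7** Replace $\Gamma$ by $3\Gamma/4$ and go to step 2.

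If the interval $I$ is ever empty, the algorithm stops with an arbitrary answer. This is included in the failure event below.

## 4. Convergence of the algorithm

THEOREM 1

Let $f$ be convex and $L$-Lipschitz, let $\|x^*\|\le R$, and let (2) and (3) hold. With probability at least $1-\alpha$, algorithm 2 returns a point $a$ with $f(a)\le f^*+\varepsilon$. The number of oracle calls is at most

$$C\Lambda^7\,k\,(\sigma^2R^2+n\sigma^2r^2+L^2r^2)/\varepsilon^2, \tag{8}$$

where $C$ is an absolute constant.

*Proof*

We use two standard consequences of (2). First, each quasigradient satisfies $\|\xi\|\le B$ with probability at least $1-2ne^{-\Lambda}$. Second, let the vectors $v^t$ be determined before the $t$th answer, and fix $s$ and $\lambda>0$. With probability at least $1-e^{-\Lambda}$, simultaneously for all $\tau$,

$$\sum_{s\le t<\tau}\langle g^t-\xi^t,v^t\rangle\le\frac{\lambda\sigma^2}2\sum_{s\le t<\tau}\|v^t\|^2+\frac\Lambda\lambda. \tag{9}$$

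This is the maximal inequality for the exponential supermartingale. If $\sigma=0$, the left-hand side vanishes and (9) is not needed.

LEMMA 1

Let $\Delta\ge\varepsilon$ and $f(b)\le f^*+\Delta$. Outside an event of probability at most $(2n+3)Te^{-\Lambda}$, determined by the oracle's answers, the following statements hold.

(a) If algorithm 1 returns $q$, then $q\perp V$, and $\operatorname{dist}(q,F)\le1/2$ with probability at least $4/5$ over the choice of $t\in I$.

(b) If it returns $(\bar x,p)$, then $\bar x-b\perp V$, $p\in V$, $\|p\|\le B$, and

$$f(\bar x)-f(u)\le\langle p,b-u\rangle+\Delta/20\qquad\text{for }u=x^*\text{ and }u=b. \tag{10}$$

*Proof*

Assume $\|\xi^t\|\le B$ for all $t$, and write $\tilde y^t=y^t-\eta\Pi\xi^t$. Since $B\ge\varepsilon/r$, for large $C_1$ we have

$$\eta B\le\rho/8000,\qquad\kappa\le1/100,\qquad\kappa\rho^2/\eta\le\Delta/100. \tag{11}$$

Since $y^t\perp V$, expanding $\|\tilde y^t\|^2$ gives

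$$\langle\xi^t,y^t\rangle\le\frac{\|y^t\|^2-\|\tilde y^t\|^2}{2\eta}+\frac\Delta{200}. \tag{12}$$

(a) Let $s$ be the first index of the final run of iterates with norm greater than $\rho/2$. By (11), $\|y^s\|\le0.51\rho$. Hence $I=\{s,\dots,\tau-1\}$ is nonempty. For $t<\tau$ we have $\|y^{t+1}\|^2-\|\tilde y^t\|^2\le3\kappa\rho^2$. Summing (12) over $I$ gives

$$\sum_{t\in I}\langle\xi^t,y^t\rangle\le-\frac{\rho^2}{3\eta}+\frac{|I|\Delta}{50}.$$

Apply (9) for every possible starting index, with $v^t=y^t$ and $\lambda=\Delta/(\sigma^2\rho^2)$. It adds at most $|I|\Delta/2+\Lambda\sigma^2\rho^2/\Delta$, and the last term is at most $\rho^2/(3\eta)$. Therefore

$$\sum_{t\in I}\big(f(b+y^t)-f(b)\big)\le\sum_{t\in I}\langle g^t,y^t\rangle\le|I|\Delta .$$

So the mean of $f(b+y^t)-f^*$ over $I$ is at most $2\Delta$. Apply (4) at $b+y^t$ and at $b$. The mean of $\operatorname{dist}(y^t,F)$ over $I$ is then at most $4r\Delta/\varepsilon=\rho/20$. Since $\|y^t\|>\rho/2$ on $I$, the mean of $\operatorname{dist}(q,F)$ is at most $1/10$. Markov's inequality proves (a).

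(b) We have $W\ge1/(2\kappa)$ and $w_T\le e^{-\Lambda/2}$. From $w_{t+1}y^{t+1}=w_t\tilde y^t$ we obtain

$$\sum_{t<T}w_t\Pi\xi^t=-w_Ty^T/\eta. \tag{13}$$

Also $w_{t+1}\|y^{t+1}\|^2=(1+\kappa)w_t\|\tilde y^t\|^2$. The weighted sum of (12) therefore telescopes, and

$$\sum_{t<T}w_t\langle\xi^t,y^t\rangle\le W\Big(\frac{\kappa\rho^2}\eta+\frac\Delta{200}\Big)\le0.015\,W\Delta. \tag{14}$$

Let $u\in\{x^*,b\}$. By (6), $\|b+y^t-u\|\le D:=83R\Delta/\varepsilon$. Apply (9) with $v^t=w_t(b+y^t-u)$ and $\lambda=\Delta/(50\sigma^2D^2)$. For large $C_1$,

$$\sum_{t<T}w_t\langle g^t-\xi^t,b+y^t-u\rangle\le\frac{W\Delta}{100}+\frac{50\Lambda\sigma^2D^2}\Delta\le0.02\,W\Delta. \tag{15}$$

By (13), and because $e^{-\Lambda/2}\le r/R$, we also have for large $C_1$

$$\Big|\Big\langle\sum_{t<T}w_t\Pi\xi^t,b-u\Big\rangle\Big|\le\frac{e^{-\Lambda/2}\rho D}\eta\le0.01\,W\Delta. \tag{16}$$

Convexity gives $W(f(\bar x)-f(u))\le\sum w_t\langle g^t,b+y^t-u\rangle$. Substituting (14)–(16) proves (10). The remaining assertions follow from the definitions. □

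LEMMA 2

Let $\Delta\ge\varepsilon$ and $f(a),f(\bar x)\le f^*+2\Delta$. With probability at least $1-2e^{-\Lambda}$,

$$|\widehat d(\bar x,a)-(f(\bar x)-f(a))|\le\Delta/20 .$$

*Proof*

By (6), $\|\bar x-a\|\le12R\Delta/\varepsilon$. On $[0,1]$ the convex function $\varphi(t)=f(a+t(\bar x-a))$ takes values in $[f^*,f^*+2\Delta]$. Hence $t(1-t)|\varphi'(t)|\le2\Delta$.

Since $dt=t(1-t)\,dz$, the expectation of (7) is $\varphi(1-t_0)-\varphi(t_0)$, where $t_0\le e^{-\Lambda}$. By the Lipschitz condition, this differs from $\varphi(1)-\varphi(0)$ by at most $\Delta/40$.

The variable (7) is the sum of a term bounded by $4\Lambda\Delta$ and a noise term with sub-Gaussian parameter at most $6\Lambda\sigma R\Delta/\varepsilon$. There are at least $C_1\Lambda^3(1+\sigma^2R^2/\varepsilon^2)$ repetitions. For large $C_1$, Hoeffding's inequality bounds the deviation of their average by $\Delta/40$. □

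LEMMA 3

Suppose an epoch starts with $f(a)-f^*\le\Gamma$, and that the conclusions of lemmas 1 and 2 hold whenever their hypotheses do. Outside a further event of probability $e^{-\Lambda}$, the epoch ends with $f(a)-f^*\le3\Gamma/4$.

*Proof*

Put $\underline f=f(a)-\Gamma\le f^*$. At every execution of step 4,

$$f(b)\le\underline f+\Delta,\qquad\Delta\ge\Gamma>\varepsilon,\qquad b-v\perp V. \tag{17}$$

This holds after step 3, because $f(v)-f^*\le6LR$ and $\Gamma\le LR$. Given (17), lemma 1 applies, and (10) with $u=b$ shows that lemma 2 applies. If step 6 is reached, lemma 2 gives $f(\bar x)\le\underline f+\Delta/2$, so (17) is preserved. In particular, if $a$ is changed, its new error is at most $\Gamma/2$.

It remains to show that $a$ is changed whenever its initial error exceeds $3\Gamma/4$. In that case $f^*-\underline f\le\Gamma/4\le\Delta/4$.

We first bound $d=\dim V$. The added directions $q$ are orthonormal, so the squares of their projections onto $F$ sum to at most $k$. Thus at most $4k/3<d_0/2$ of them satisfy $\operatorname{dist}(q,F)\le1/2$. Each has this property with conditional probability at least $4/5$. By the Azuma–Hoeffding inequality, $d$ reaches $d_0$ with probability at most $e^{-0.18d_0}\le e^{-\Lambda}$. Exclude this event.

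When a cut is made in step 5, lemma 2 gives $f(\bar x)\ge\underline f+0.4\Delta$. By (10) and (17),

$$\langle p,v-x^*\rangle=\langle p,b-x^*\rangle\ge(0.4-0.25-0.05)\Delta\ge\varepsilon/10 .$$

Consequently $p\ne0$, and $Y$ always contains the ball in $V$ of radius $\rho_0=\varepsilon/(10B)$ around the projection of $x^*$.

By Grünbaum's theorem [12], a cut through the centre of gravity of a convex body retains at most the fraction $1-1/e$ of its volume. Adding a direction multiplies the volume by at most $4R$. After $d$ additions and $c$ cuts,

$$(2\rho_0/\sqrt n)^d\le\operatorname{vol}_dY\le(4R)^d(1-1/e)^c .$$

For large $C_0$ this gives $c\le d\Lambda$, and so $c+d<M$. Hence the epoch cannot exhaust its $M$ executions of step 3, and $a$ must be changed. □

Initially $f(0)-f^*\le LR$, so lemma 3 applies to the epochs in turn. There are at most $\Lambda$ epochs. Each executes step 3 at most $M=O(k\Lambda^2)$ times, and each such execution is followed by at most $\Lambda$ levels $\Delta$. A level uses $O(\Lambda T)$ calls. This proves (8).

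If $N$ denotes the bound (8), the exceptional events have total probability $O(nNe^{-\Lambda})$. This is at most $\alpha$ for large $C_0$. □

If exact values and subgradients are available, the algorithm can be made deterministic. Take the index in $I$ with the smallest value of $f$, and replace $\widehat d$ by the true difference. The proof of lemma 1 then gives $\operatorname{dist}(q,F)\le1/10$ at every addition.

The floor of the ravine may also be curved, as the following consequence shows.

COROLLARY

Let $f$ be convex and $L$-Lipschitz, let (2) hold, and let $f(0)-f^*\le\Gamma_0$. Suppose that for known $\mu,\gamma>0$, $\chi\ge0$ and an unknown $k$-dimensional subspace $F$,

$$f(x)-f^*\ge\max\{\mu\|x-x^*\|^2,\ \gamma\operatorname{dist}(x-x^*,F)-\chi\|x-x^*\|^2\}$$

whenever $f(x)-f^*\le\Gamma_0$. Then an $\varepsilon$-optimal point can be found with probability $1-\alpha$ using

$$\tilde O\Big(\frac{k\sigma^2}{\mu\varepsilon}+\frac{k(L^2+n\sigma^2)(1+\chi/\mu)^2}{\gamma^2}\Big)$$

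calls.

*Proof*

To reduce the error from $2\varepsilon'$ to $\varepsilon'$, apply theorem 1 centred at the current point, with $R=\sqrt{2\varepsilon'/\mu}$ and $r=\min\{R,\varepsilon'(1+\chi/\mu)/\gamma\}$. Divide $\alpha$ among the stages and sum (8). □

## 5. Lower bounds

Let $\mathcal F$ be the class of convex $L$-Lipschitz functions that have a minimizer $x^*$ with $\|x^*\|\le R$ and satisfy (3). An algorithm must work for every admissible choice of subgradients.

THEOREM 2

Let $8\varepsilon/L\le r\le R$. A deterministic algorithm that receives exact values and subgradients and finds an $\varepsilon$-optimal point for every $f\in\mathcal F$ needs at least

$$m=\min\Big\{k\Big\lfloor\frac{L^2r^2}{64\varepsilon^2}\Big\rfloor,\ \Big\lfloor\frac{L^2R^2}{16\varepsilon^2}\Big\rfloor,\ \Big\lfloor\frac n2\Big\rfloor\Big\}$$

calls in the worst case.

Theorem 1, the subgradient method and the method of centres of gravity attain these three quantities, respectively, up to logarithmic factors.

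*Proof*

We modify the construction of Nemirovski and Yudin [15]. Let $u_1,\dots,u_m$ be orthonormal, put $a=4\varepsilon/L$, and define

$$\mathcal K=\Big\{\sum c_iu_i:a\ge c_1\ge\dots\ge c_m\ge0\Big\},$$

$$f(x)=\frac L2\max\Big\{0,\max_i\big(a-\langle u_i,x\rangle\big)\Big\}+\frac{2\varepsilon}r\operatorname{dist}(x,\mathcal K).$$

This function is $L$-Lipschitz. It has minimum $0$ at $x^*=a\sum u_i$, and $\|x^*\|\le R$.

Split the indices into at most $k$ consecutive blocks of length at most $\lceil m/k\rceil$. Let $F$ consist of the vectors $\sum c_iu_i$ whose coefficients are constant on each block. By monotonicity of the coefficients, every point of $\mathcal K$ is within $a\sqrt{\lceil m/k\rceil}\le r/2$ of $F$. The $\varepsilon$-level set is within $r/2$ of $\mathcal K$, and $x^*\in F$. Hence $f\in\mathcal F$.

Choose $u_t$ after the $t$th query, orthogonal to all queries so far and to $u_1,\dots,u_{t-1}$. This is possible since $n\ge2m$. The $t$th query is then orthogonal to $u_t,\dots,u_m$, and so is its projection onto $\mathcal K$. Let the oracle use the first maximizing index, and the zero subgradient of the distance at points of $\mathcal K$. Its answer then depends only on the query and $u_1,\dots,u_t$.

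Treat the output as one more query. If fewer than $m$ calls are made, the output is orthogonal to $u_m$, and its value is at least $2\varepsilon$. □

THEOREM 3

There are absolute constants $c,C>0$ with the following property. Let $k\le n/4$, $C\varepsilon/L\le r\le R$ and $\sigma>0$. Let the oracle return a subgradient plus independent noise $\sigma\zeta$, where $\zeta\sim\mathcal N(0,\mathrm I)$. Suppose a randomized algorithm uses at most $N$ calls and, for every $f\in\mathcal F$, finds an $\varepsilon$-optimal point with probability at least $1/2$. Then

$$N\ge\frac{c\,\sigma^2(kR^2+nr^2)}{\varepsilon^2}, \tag{18}$$

$$N\ge\frac{c\,\sigma^2nr^2\min\{k,R/r\}}{\varepsilon^2\ln^3(2n+\sigma r/\varepsilon)}. \tag{19}$$

*Proof*

We begin with (18). Let $(d,\rho)$ be either $(k,R)$ or $(n,r)$. Write $x=(x',x'')$ with $x'\in\mathbb R^d$, and put

$$f_\vartheta(x)=\frac{33\varepsilon}\rho\|x'-\vartheta\|+\frac\varepsilon r\|x''\| .$$

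Let $\vartheta$ range over $16^d$ points of the ball of radius $\rho$ with mutual distances at least $\rho/16$. These functions belong to $\mathcal F$, and an $\varepsilon$-optimal point identifies $\vartheta$.

The Kullback–Leibler divergence of the answers from those obtained without the first term is at most $N(33\varepsilon/\rho)^2/(2\sigma^2)$. By Fano's inequality, this quantity must be at least $d\ln2$. This proves (18).

For (19), we hide a Wishart matrix in a random subspace. The hardness of Wishart matrices for exact queries is due to Braverman, Hazan, Simchowitz and Woodworth [3]. The information recursion in lemma 4 is in the spirit of [18]. The difficulty here is that an algorithm may divide its effort among very many weakly informative queries.

If $\min\{k,R/r\}$ is at most a constant multiple of $\ln^3(2n+\sigma r/\varepsilon)$, then (19) follows from (18). Otherwise replace $k$ by $\lfloor\min\{k,R/r\}/256\rfloor$ and rescale $x$ and $f$. It suffices to treat

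$$L=4,\quad r=3,\quad R=30k,\quad\varepsilon=1/20,\quad C_2\ln^3(2n+\sigma)\le k\le n/1024 .$$

We shall derive a contradiction from

$$\bar N:=N/\sigma^2\le\omega^2nk/\ln^3n. \tag{20}$$

The constant $\omega$ is chosen small, and then $C_2$ is chosen large. The symbol $o(1)$ denotes a quantity that tends to zero as $C_2\to\infty$.

Let $U$ be a uniformly distributed $n\times k$ matrix with orthonormal columns. From now on $\Pi=\mathrm I-UU^{\mathrm T}$. For a positive definite $k\times k$ matrix $A$, put $z=U^{\mathrm T}x$ and

$$Q(x)=z^{\mathrm T}Az+\|\Pi x\|^2,\qquad f_{U,A}(x)=\sqrt{1+Q(x)}-z_1/\sqrt k. \tag{21}$$

If $\|A\|\le9$, this convex function is $4$-Lipschitz. Put $\beta=(A^{-1})_{11}/k$. Then $z_1^2/k\le\beta Q(x)$, and for $\beta<1$ the minimum is $\sqrt{1-\beta}$.

Let $A_0=XX^{\mathrm T}/k$, where $X$ is a standard Gaussian $k\times(k+1)$ matrix independent of $U$. We use the following facts [14]:

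- The density $\pi_0$ of $A_0$ is proportional to $e^{-k\operatorname{tr}A/2}$ on the positive definite cone.
- The variable $k/(A_0^{-1})_{11}$ has the $\chi^2_2$ distribution.
- If $h\ge1$ Gaussian columns are appended to $X$, the inverse of the resulting matrix $XX^{\mathrm T}/k$ has expected trace $k^2/h$.

In addition, $\|A_0\|\le8$ with probability $1-o(1)$, by Gaussian concentration.

Put $h=2500$ and $\delta=h^2/k^2$. Let $P_0$ and $P_1$ denote the laws of the whole experiment with $A=A_0$ and $A=A_0+\delta\mathrm I$, respectively.

Under $P_0$, the form of the density gives $P_0(A\succeq t\mathrm I)=e^{-k^2t/2}$. Hence the event

$$\tfrac14\le\beta\le\tfrac12,\qquad(100k^2)^{-1}\mathrm I\preceq A\preceq9\mathrm I$$

has probability at least $e^{-1}-e^{-2}-0.005-o(1)\ge0.22$. On this event $f^*\le\sqrt3/2$. Also $f(x)\le1$ implies $Q(x)\le8$, and $x^*\in\operatorname{range}U$. Thus $f\in\mathcal F$ with $F=\operatorname{range}U$.

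Fixing the random seed, we obtain a deterministic algorithm with queries $x^1,\dots,x^N$ and output $x^{N+1}$ such that

$$P_0\big(f(x^{N+1})<0.95\big)\ge0.11. \tag{22}$$

For $P_1$, append $h$ columns to $X$ and use eigenvalue interlacing. This gives $\mathbb E\operatorname{tr}(A_0+\delta\mathrm I)^{-1}\le h/\delta+k^2/h$. By rotational invariance, $\mathbb E_1\beta\le2/h$. Markov's inequality gives $P_1(\beta>0.09)\le0.01$, and therefore

$$P_1\big(f(x^{N+1})\ge0.95\big)\ge0.99. \tag{23}$$

We show that (22) and (23) are incompatible. To this end we construct a small subspace of $\mathbb R^k$ that nearly contains all the vectors $z^t=U^{\mathrm T}x^t$.

Put $\theta_i=2^{-i}$, and let $m\ge1$ be the largest integer with $n\theta_m^2\ge256k$. Then

$$m+1\le\ln n,\qquad(m+1)\ln(N+1)\le k,\qquad\bar N\theta_m^2\le\omega^2k^2. \tag{24}$$

Put $z^0=e_1$ and $\mathcal M_0=\{0\}$. For $i=1,\dots,m$, construct a set $\mathcal M_i\supset\mathcal M_{i-1}$ of *marked* times by scanning $t=1,\dots,N$. Write

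$$S_t^i=\operatorname{span}\{A^lz^s:s\in\mathcal M_i,\ s\le t,\ 0\le l\le i\}.$$

A time $t\notin\mathcal M_{i-1}$ is put in $\mathcal M_i$ if $\operatorname{dist}(z^t,S_{t-1}^i)>\theta_i\|\Pi x^t\|$. Thus, for all $t$,

$$\operatorname{dist}(z^t,S_t^i)\le\theta_i\|\Pi x^t\|. \tag{25}$$

Finally let $S=S_N^m+\operatorname{span}z^{N+1}$.

LEMMA 4

For each fixed $A$ with $0\prec A\preceq9\mathrm I$, the probability that $\dim S>\omega k$ is $O(\omega)+o(1)$.

*Proof*

Let $j=\lfloor\omega k/(4\ln^2n)\rfloor$. Say that level $i$ *overflows* if it adds at least $j$ new marks. If no level overflows, then $\dim S\le(m+1)(mj+1)+1\le\omega k$. We bound the probability that $i$ is the first level to overflow.

Fix a possible value $\mathcal M$ of $\mathcal M_{i-1}$. We define an auxiliary law $P_{\mathcal M}$, under which $U$ is still uniform but the answers have a modified mean. For $i=1$ this mean is zero. For $i\ge2$, let $\hat z$ be the projection of $z=z^t$ onto $S_t^{i-1}$, formed with the marks $\mathcal M$. At $x=x^t$, use the mean

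$$\frac{x+U(A-\mathrm I)\hat z}{\hat\nu}-\frac{Ue_1}{\sqrt k},\qquad\hat\nu^2=1+\|x\|^2+\hat z^{\mathrm T}(A-\mathrm I)\hat z. \tag{26}$$

With $z$ in place of $\hat z$, this is the true gradient; call the corresponding denominator $\nu$.

Put $w=z-\hat z$. The numbers $\nu$ and $\hat\nu$ are the norms of $(1,\Pi x,A^{1/2}z,0)$ and $(1,\Pi x,A^{1/2}\hat z,w)$. Hence $|\nu-\hat\nu|\le4\|w\|$. The numerators differ by at most $8\|w\|$, and the true numerator has norm at most $3\nu$. When $\mathcal M_{i-1}=\mathcal M$, (25) shows that the two means differ by at most $20\theta_{i-1}$. This bound also holds for $i=1$.

Under the true law, this difference of means $e^t$ is determined before the $t$th answer. On the event $\mathcal M_{i-1}=\mathcal M$, the log-likelihood ratio of the true law to $P_{\mathcal M}$ equals

$$J_i=\sum_t\Big(\frac{\langle\zeta^t,e^t\rangle}\sigma+\frac{\|e^t\|^2}{2\sigma^2}\Big),\qquad\mathbb E|J_i|=O(1+\bar N\theta_i^2). \tag{27}$$

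Now work under $P_{\mathcal M}$, running level $i$ from the marks $\mathcal M$. Fix a candidate set $\mathcal N$ for the first $j$ new marks. At each time $s\in\mathcal M\cup\mathcal N$, expose $z^s$ and $UA^lz^s$ for $0\le l\le i$. The answers (26) are functions of the exposed data, the queries and independent noise.

Consider a time $t\in\mathcal N$, before its exposure. Let $Z$ be the span of $US_{t-1}^i$ and the previously exposed queries. By rotational invariance, the restriction of $U$ to $(S_{t-1}^i)^\perp$ is conditionally a uniform isometry into $Z^\perp$. If $x'$ is the projection of $x^t$ onto $Z^\perp$, then

$$\operatorname{dist}(z^t,S_{t-1}^i)=\|U^{\mathrm T}x'\|,\qquad\|\Pi x^t\|\ge\|\Pi x'\| .$$

The conditional probability of a mark at $t$ is therefore at most

$$P(\chi^2_{k'}>\theta_i^2\chi^2_{n'})\le2^{k'/2}(1+\theta_i^2/2)^{-n'/2}\le2^{k/2}e^{-n\theta_i^2/16}.$$

Here the two $\chi^2$ variables are independent, $k'\le k$, and $n'\ge n-k-mj\ge n/2$.

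If no earlier level overflows, there are at most $(N+1)^{mj}$ choices of $\mathcal M$. There are at most $N^j$ choices of $\mathcal N$. By (24) and $n\theta_i^2\ge256k$,

$$\sum_{\mathcal M}P_{\mathcal M}(\text{level }i\text{ overflows})\le e^{-jn\theta_i^2/20}.$$

Put $\lambda=jn\theta_i^2/40$. Changing measure on the event $J_i\le\lambda$ and using (27), we find that $i$ is the first level to overflow with probability at most

$$P(J_i>\lambda)+e^{-\lambda}=O\Big(\frac1k+\frac{\bar N}{jn}\Big).$$

Summing over $i\le m$ and using (20) proves the lemma. □

LEMMA 5

Let $\mathcal E$ be the event $f(x^{N+1})\ge0.95$. Then $P_0(\mathcal E)\ge P_1(\mathcal E)-O(h^2\omega)-o(1)$.

*Proof*

Fix $U$ and all the answers, and hence all the queries. Let $P_\perp$ be the projector onto $S^\perp$, and put $\Xi=\delta P_\perp$. Consider the map $A\mapsto A'=A-\Xi$.

The construction of $S$ examines $A$ only through successive products $Av$ with $v\in S$. Complete these products to a basis of $S$. The matrices giving the same products form an affine space parallel to the symmetric matrices supported on $S^\perp$. Our map translates each such space within itself. By successive applications of Fubini's theorem, it preserves Lebesgue measure. It also preserves $f(x^{N+1})$, because $z^{N+1}\in S$.

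Let $p_A$ be the density of the answers, and let $\pi_1(A)=\pi_0(A-\delta\mathrm I)$. If $A\succ\delta\mathrm I$, then $A'\succ0$. Consequently

$$P_0(\mathcal E)\ge\mathbb E_1[\mathbf 1_{\mathcal E}\,\ell],\qquad\ell=\frac{\pi_0(A')}{\pi_1(A)}\,\frac{p_{A'}}{p_A}. \tag{28}$$

The first factor of $\ell$ equals $\exp(-k\delta\dim S/2)$. It is at least $e^{-h^2\omega/2}$ when $\dim S\le\omega k$.

To estimate the second factor, condition on $U$ and on $A$ with $\|A\|\le9$. Let $w^t$ be the component of $z^t$ orthogonal to $S_t^m$, and put

$$\nu_t=\sqrt{1+Q(x^t)},\qquad u^t=w^t/\nu_t,\qquad a^t=(UAz^t+\Pi x^t)/\nu_t .$$

These quantities are determined before the $t$th answer. Moreover, $\|u^t\|\le\theta_m$, $\|a^t\|\le3$ and $\Xi z^t=\Xi w^t$. Replacing $A$ by $A'$ changes the gradient at $x^t$ by

$$e^t=(a^t-U\Xi u^t)\big(1-u^{t\mathrm T}\Xi u^t\big)^{-1/2}-a^t,\qquad\|e^t\|\le5\delta\theta_m .$$

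Thus

$$\ln\frac{p_{A'}}{p_A}=\sum_t\frac{\langle\zeta^t,e^t\rangle}\sigma-\sum_t\frac{\|e^t\|^2}{2\sigma^2}. \tag{29}$$

By (24), the second sum is $o(1)$.

The first sum is not a martingale, because $\Xi$ depends on the whole run. We bound it uniformly in $\Xi$. Write $(1-y)^{-1/2}=\sum_{l\ge0}c_ly^l$, where $0<c_l\le1$. The first sum in (29) equals $\sum_{l\ge1}\langle M_l,\Xi^{\otimes l}\rangle$, where

$$M_l=\sigma^{-1}\sum_t\big(c_l\langle\zeta^t,a^t\rangle u^t-c_{l-1}U^{\mathrm T}\zeta^t\big)\otimes(u^t)^{\otimes(2l-1)} .$$

Each $M_l$ is a sum of martingale differences and does not involve $\Xi$. In the Frobenius norm,

$$\mathbb E\|M_l\|^2\le2\bar N(9\theta_m^2+k)\theta_m^2\le4\bar Nk\theta_m^2,\qquad\|\Xi\|_F\le\delta\sqrt k\le\tfrac12 .$$

The expected absolute value of the first sum in (29) is therefore at most

$$2\theta_m\sqrt{\bar Nk}\sum_{l\ge1}(\delta\sqrt k)^l\le4\delta k\,\theta_m\sqrt{\bar N}\le4h^2\omega .$$

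Combining these estimates with lemma 4 and $1-e^{-y}\le y$ gives $\mathbb E_1\max\{1-\ell,0\}=O(h^2\omega)+o(1)$. The lemma follows from (28). □

Choose $\omega$ small and then $C_2$ large. By lemma 5 and (23), $P_0(\mathcal E)\ge0.98$, contradicting (22). Hence (20) is impossible. Undoing the rescaling gives (19), and the theorem is proved. □
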